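# Sparse Phase Retrieval from Random Frequencies: Limitations of Low-Degree Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $k$-sparse signal of length $n$ from its power spectral density at about $m$ random frequencies. For random supports with $k=o(\sqrt n)$, Jaganathan, Oymak and Hassibi showed that $O(k^2\log n)$ frequencies suffice for tractable recovery, and suggested that $O(k\log n)$ might be enough. We prove that their bound is optimal, up to logarithmic factors, for estimators that are polynomials of polylogarithmic degree in the sampling pattern and the measurements. In our model the $k=o(\sqrt n)$ locations are independent and uniform, no amplitude exceeds a constant multiple of the root mean square, and frequencies are revealed independently. If $m\le k^{2-\gamma}$, then polynomials of degree $k^{\Omega(\gamma)}$ estimate the autocorrelation asymptotically no better than a constant does. This holds with known amplitudes and no noise.

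We also show that constant degree suffices at $m=k^{2+\gamma}$ when the amplitudes have equal magnitude and $k\ge n^{\Omega(1)}$. Finally, for continuously distributed amplitudes, the rank-constrained program proposed for reaching $O(k\log n)$ needs at least $(1/2-o(1))k^2$ frequencies, even if solved exactly.

## I. Introduction

Detectors in crystallography, astronomy and optics record Fourier intensities and discard the phases. When the object consists of a few point sources, one would like the number of recorded intensities to be close to the number of sources. If phases are available, $O(k\log n)$ random Fourier samples suffice [1]. Without phases, a comparable number suffices if the measurement vectors can be designed [2], [3].

For plain Fourier intensities, the standard guarantees are quadratic in $k$. The intensities are Fourier samples of the autocorrelation, which has at most $k^2$ nonzero entries, so compressed sensing can be applied to it [4], [5]. Jaganathan, Oymak and Hassibi [2, Theorem V.3] use this to recover randomly supported signals from $O(k^2\log n)$ random frequencies in polynomial time. They point out that this ignores the structure of an autocorrelation, and they propose a rank-constrained program that might need only $O(k\log n)$. Chen, Eldar and Goldsmith [6] use $2k^2-2k+2$ low frequencies and also ask whether efficient algorithms can use fewer.

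In this work we prove a nearly quadratic lower bound for random frequencies. It applies to low-degree polynomials, a standard restricted model of efficient computation [7], [8]. To our knowledge, the earlier quadratic lower bounds for sparse phase retrieval, whether for convex programs [9], [10] or for broader classes of algorithms [11], [12], concern Gaussian measurements. Ours concerns exact Fourier intensities, bounds the estimation error directly, and covers the whole range $k=o(\sqrt n)$ of [2].

Section II defines the model and Section III reviews the techniques we build on. Section IV gives the lower bound and a nearly matching upper bound. Section V treats the rank-constrained program. The main proof is in the Appendix.

## II. Problem Formulation

Fix real amplitudes $c_1,\dots,c_k$ with $\sum_jc_j^2=1$, and put $\epsilon=\max_j|c_j|\ge k^{-1/2}$. Let $t_1,\dots,t_k$ be independent and uniform in $\mathbb Z_n$. The signal $\mathbf x$ is the sum of spikes of height $c_j$ at $t_j$. If $k=o(\sqrt n)$, the locations are distinct with probability $1-o(1)$.

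With $e(u)=\exp(2\pi iu/n)$, define
$$X(f)=\sum_jc_je(ft_j),\qquad y_f=|X(f)|^2 .$$
The power spectral density $(y_f)$ is the Fourier transform of the cyclic autocorrelation
$$a_d=\sum_{j,l}c_jc_l\,\mathbf 1\{t_j-t_l=d\}.$$

Since $y_{-f}=y_f$, we sample from $\mathcal F=\{f:0<f<n/2\}$. For $1\le m\le|\mathcal F|$, let $q=m/|\mathcal F|$. Let $(\xi_f)_{f\in\mathcal F}$ be independent Bernoulli$(q)$ variables, independent of the locations. We observe $\Omega=\{f:\xi_f=1\}$, whose expected size is $m$, and the exact values $(y_f)_{f\in\Omega}$.

Let $\mathcal P_D$ be the space of real polynomials of degree at most $D$ in the variables $\xi_f$ and $\xi_fy_f$. Their coefficients may depend on $n$, $m$, the amplitudes and the lag being estimated. The entries of the zero-filled inverse DFT of the data lie in $\mathcal P_1$. So do the entries of the matrix $\sum_{f\in\Omega}y_f\mathbf f_f\mathbf f_f^*$ used by spectral methods, where $\mathbf f_f$ is a column of the DFT matrix. The output of $D$ power iterations with this matrix lies in $\mathcal P_D$. (In each case we take real and imaginary parts.)

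The signal is determined only up to shift, flip and sign, and any solution yields the autocorrelation. We therefore fix a lag $0<d<n/2$ and study
$$\mathrm{err}_D=\inf_{F\in\mathcal P_D}\frac{\mathbb E(F-a_d)^2}{\operatorname{Var}(a_d)} .$$
The constant estimator $\mathbb Ea_d$ has relative error $1$. The events $\{t_j-t_l=\pm d\}$, $j<l$, are pairwise independent and have probability $2/n$. Hence
$$\operatorname{Var}(a_d)=\frac1n\Big(1-\frac2n\Big)\Big(1-\sum_jc_j^4\Big).\tag{1}$$

## III. Background

Schramm and Wein [8] developed low-degree lower bounds for estimation, and Sohn and Wein [13] obtained such bounds by constructing dual certificates. We follow the dual approach. Those works draw on randomness in the observations given the signal. In our problem every intensity is a deterministic function of the signal, and the only other randomness is the choice of frequencies.

Our certificate uses that choice to reduce the problem to sets of at most $D$ frequencies. On such a set, the intensities are close to independent exponential variables. The corrections form an Edgeworth series indexed by additive relations among the frequencies, which is classical in crystallography [14]. We combine this series with the usual cancellation of disconnected diagrams, and count the surviving terms as flows on graphs.

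## IV. Limitations of Low-Degree Algorithms

**Theorem IV.1.** *There is an absolute constant $C$ with the following property. Suppose that $k^2\le n$, $D\ge2$ and*
$$\delta:=D^Cm\epsilon^4\le1 .$$
*Then for every $F\in\mathcal P_D$, all $j\ne l$ and every $d\in\mathbb Z_n$,*
$$\big|\mathbb E[F\mid t_j-t_l=d]-\mathbb EF\big|\le\sqrt{\delta\operatorname{Var}(F)} .\tag{2}$$
*Consequently, for every $0<d<n/2$,*
$$\mathrm{err}_D\ge1-2\delta k^2/n .\tag{3}$$

The proof is in the Appendix. Suppose that $k=o(\sqrt n)$ and $\epsilon\le B/\sqrt k$ for a constant $B$. Then $\mathrm{err}_D\to1$ whenever
$$m\le\frac{k^2}{B^4D^C}.$$
Thus polylogarithmic degree requires $m\ge k^2/\mathrm{polylog}(n)$, and $m\le k^{2-\gamma}$ requires degree $k^{\Omega(\gamma)}$.

**Remark.** For random amplitudes, the theorem applies after conditioning on them and normalizing. Amplitudes uniform on $[0,1]$, as in the simulations of [2], give $B=O(1)$ with high probability. Gaussian amplitudes give $B=O(\sqrt{\log k})$, which costs a factor $\log^2k$.

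### A. A nearly matching upper bound

The exponent $2$ is the true threshold for this class of estimators.

**Theorem IV.2.** *Fix $\alpha,\gamma>0$. Suppose that $c_j=\pm k^{-1/2}$, $k\ge n^\alpha$ and $k^{2+\gamma}\le m\le|\mathcal F|$. Then $\mathrm{err}_D\to0$ as $n\to\infty$, for a constant $D=D(\alpha,\gamma)$.*

*Proof.* The assumptions give $k^2/n\to0$. The variable $M=ka_d$ is an integer, and $|M|$ is at most the number of pairs at lag $d$. Pairwise independence gives $\mathbb P(|M|\ge2)\le(k^2/n)^2$.

Every fixed moment of $M$ is bounded. To see this, expand a power of the number of pairs. A pattern of pairs with $v$ vertices and $b\le v/2$ components has $O(k^v)$ labelings, each of probability at most $n^{b-v}\le k^{-v}$.

Since $y_0=(\sum_jc_j)^2$ is a known constant, the statistic
$$W=\frac{k(y_0-1)}n+\frac{2k}{nq}\sum_{f\in\mathcal F}\xi_f(y_f-1)\cos\frac{2\pi fd}n$$
lies in $\mathcal P_1$. By Fourier inversion, $\zeta=W-M$ equals
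$$\frac{2k}{nq}\sum_{f\in\mathcal F}(\xi_f-q)(y_f-1)\cos\frac{2\pi fd}n ,$$
with an additional term $\pm k(y_{n/2}-1)/n$ if $n$ is even. Apply Rosenthal's inequality given the locations, and then the moment bound (6) in the Appendix. For each fixed $p\ge2$ this gives $\|\zeta\|_p=O(k/\sqrt m)=O(k^{-\gamma/2})$.

Fix an integer $r>1/(\alpha\gamma)$. By Hermite interpolation there is a polynomial $\Psi$ of degree less than $3r$ with $\Psi(i+z)=i+O(z^r)$ as $z\to0$, for $i=-1,0,1$. The event $|M|\le1$ contributes $O(k^{-\gamma r})=o(1/n)$ to $\mathbb E(\Psi(W)-M)^2$. By Hölder's inequality, the event $|M|\ge2$ contributes $O((k^2/n)^{3/2})$. Both are $o(k^2/n)$, so by (1) the estimator $\Psi(W)/k$ has vanishing relative error. ∎

### B. Relation to exhaustive search

The obstruction is not a lack of information. Let $n$ be prime and $k=o(\sqrt n)$. Tao's uncertainty principle [15] states that the DFT of a nonzero vector with $s$ nonzero entries has at most $s-1$ zeros. Two location vectors with different autocorrelations therefore have equal intensities at no more than $k^2$ frequencies of $\mathcal F$. For large $n$, the set $\Omega$ fails to separate them with probability at most $e^{-m/2}$.

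A union bound over the $n^k$ location vectors shows that, with known amplitudes, $m\ge3k\log n$ determines the autocorrelation with high probability.

### C. Relation to Gaussian phase retrieval

For Gaussian measurement vectors, the gap between $k$ and $k^2$ is supported by a reduction from a planted clique variant in a noisy model [11], and by a low-degree testing bound [12]. Theorem IV.1 gives evidence of the latter kind for random Fourier intensities.

As in the Gaussian case, this is a statement about a restricted class of algorithms. Lattice reduction, for example, can beat low-degree predictions on noiseless problems with discrete structure [16]. The theorem also says nothing about deliberately chosen frequencies.

## V. The Rank-Constrained Program

In our notation, the program proposed in [2] is
$$\begin{aligned}&\text{minimize}&&\|\mathbf b\|_1\\&\text{subject to}&&\hat b(f)=y_f\quad(f\in\Omega),\\&&&b_d=\textstyle\sum_u\mathbf Z_{u,u+d}\quad(d\in\mathbb Z_n),\\&&&\operatorname{rank}(\mathbf Z)=1,\quad\mathbf Z\succeq0 .\end{aligned}\tag{4}$$
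Finding a useful relaxation of the rank constraint was left open there. We show that the exact program already needs quadratically many frequencies.

**Proposition V.1.** *Let $\Omega\subseteq\mathcal F$ be arbitrary, and suppose that $y_f>0$ for all $f\in\mathbb Z_n$. If $\mathbf a$ is the only optimal $\mathbf b$ in (4), then $|\Omega|\ge\#\{0<d<n/2:a_d\ne0\}$.*

*Proof.* Suppose not. By counting dimensions, there is a nonzero real symmetric $\mathbf h$, supported on these lags and their negatives, whose DFT vanishes on $\Omega$. For small $\tau>0$, both vectors $\mathbf a\pm\tau\mathbf h$ have positive symmetric DFTs. Each is therefore the autocorrelation of a real vector, namely the inverse DFT of the square root of its DFT. So both are feasible.

They also have the same signs as $\mathbf a$, so their $\ell_1$ norms average to $\|\mathbf a\|_1$. One of them is at least as good as $\mathbf a$. ∎

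Suppose that the amplitudes have a joint density before normalization. Then almost surely all $y_f$ are positive and no lag cancels. The expected fraction of pairs whose lag is $0$, $n/2$, or shared up to sign with another pair is $O(k^2/n)$. Hence, if $k\to\infty$ and $k=o(\sqrt n)$, then with high probability (4) needs at least $(1/2-o(1))k^2$ frequencies, however they are chosen. Enlarging its feasible set cannot help.

## Appendix

**Proof of Theorem IV.1.** Write $\mathbb E'$ for expectation conditioned on $t_j-t_l=d$, and $\|\cdot\|_2$ for the $L^2$ norm under the unconditioned law. Auxiliary functions may be complex valued. Set
$$N=2D^2,\quad R=24N,\quad A=2(12DR^2)^3,\quad\eta=4A\epsilon,\quad\rho=6DR\eta .$$
Then $\eta\le\rho\le D^{O(1)}\epsilon$, with an absolute exponent. We also have $\epsilon\le D^{-C/4}$, $n\epsilon^4\ge1$ and $q\le4m/n\le4m\epsilon^4$. For large $C$, it follows that $\rho$, $q$ and $2D^2\epsilon^2$ are at most $1/2$.

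Throughout, $T$ denotes a subset of $\mathcal F$ with $|T|\le D$. We write $\mathcal Q_T$ for the space of polynomials of degree at most $D$ in $y_T=(y_f)_{f\in T}$.

**1) Reduction to small sets of frequencies.** We will construct functions $V_T$ of the locations, with $V_\emptyset=1$, such that
$$\mathbb E[V_Tg]=\mathbb E'g\qquad(g\in\mathcal Q_T).$$
Given these, define
$$u_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}V_{T'},\qquad\chi_T=\prod_{f\in T}\frac{\xi_f-q}{1-q},\qquad U=\sum_{|T|\le D}u_T\chi_T .$$
Möbius inversion gives $\sum_{T'\subseteq T}u_{T'}=V_T$.

Put $\xi_T=\prod_{f\in T}\xi_f$. Then $\mathbb E[\chi_{T'}\xi_T]$ is $q^{|T|}$ if $T'\subseteq T$ and $0$ otherwise. So for $g\in\mathcal Q_T$,
$$\mathbb E[U\xi_Tg]=q^{|T|}\mathbb E[V_Tg]=\mathbb E'[\xi_Tg].$$
Every $F\in\mathcal P_D$ is a sum of such functions $\xi_Tg$. Hence $\mathbb E'F-\mathbb EF=\mathbb E[(U-1)(F-\mathbb EF)]$. The $\chi_T$ are orthogonal and independent of the locations, so (2) follows from Cauchy–Schwarz once we prove
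$$\|U-1\|_2^2=\sum_{1\le|T|\le D}\Big(\frac q{1-q}\Big)^{|T|}\|u_T\|_2^2\le\delta .\tag{5}$$

**2) Comparing two norms.** For $f\ne0$, Hoeffding's inequality applied to the real and imaginary parts of $X(f)$ gives, for integers $r\ge1$,
$$\mathbb Ey_f^r\le2\cdot4^rr!\le(8r)^r .\tag{6}$$
For $g=\sum_\alpha g_\alpha y_T^\alpha$, let $\|g\|_*=\sum_\alpha|g_\alpha|R^{|\alpha|}$. This norm is submultiplicative. Let $\mathbb E_0$ denote expectation when the $y_f$ are independent exponentials of mean one. By (6), Hölder's inequality and $\mathbb E_0y_T^\alpha=\alpha!$,
$$\|g\|_2\le\|g\|_*\ \text{ if }\deg g\le3N/2,\qquad|\mathbb E_0g|\le\|g\|_*\ \text{ if }\deg g\le R .\tag{7}$$

We also need a weak converse:
$$\|g\|_*\le(3DR)^N\|g\|_2\qquad(g\in\mathcal Q_T).\tag{8}$$
Let $g$ have degree $r$ and let $|\alpha|=r$. Let $f_1,\dots,f_{2r}$ list $\alpha_f$ copies of $f$ and $\alpha_f$ copies of $-f$ for each $f\in T$. Define
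$$\Phi=\sum\prod_{i=1}^{2r}c_{j_i}e(-f_it_{j_i}),\qquad Z=\sum\prod_{i=1}^{2r}c_{j_i}^2,$$
where both sums run over tuples of distinct indices $j_1,\dots,j_{2r}$. A union bound gives $Z\ge1-2D^2\epsilon^2\ge1/2$.

Expand $\mathbb E[\Phi y_T^{\alpha'}]$ for $|\alpha'|\le r$. A term survives only if each of the $2r$ distinct indices is matched by one factor of $y_T^{\alpha'}$ with the opposite character. This forces $\alpha'=\alpha$, and there are then $\alpha!^2$ matchings. Thus $\mathbb E[\Phi g]=\alpha!^2Zg_\alpha$, and likewise $\|\Phi\|_2^2=\alpha!^2Z$. Cauchy–Schwarz gives $|g_\alpha|\le2\|g\|_2$.

The top homogeneous part of $g$ therefore has $*$-norm at most $H\|g\|_2$, where $H=2(DR)^D$. By (7), removing that part increases the $L^2$ norm by a factor of at most $1+H$. Iterating gives $\|g\|_*\le(1+H)^{D+1}\|g\|_2$, which implies (8).

**3) A formal likelihood ratio.** A *block* $\beta$ is a nonempty multiset of elements of $T\cup(-T)$ whose sum is $0$ in $\mathbb Z_n$. Its elements are called *legs*. There are no blocks of size one, and those of size two are the $\{f,-f\}$.

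Both laws of the locations are invariant under a common shift. Hence a joint cumulant of variables $X(f)$ vanishes unless their frequencies form a block. Let $\kappa_\beta$ be the joint cumulant under $\mathbb E$, and $\kappa_\beta+\sigma_\beta$ the one under $\mathbb E'$. Note that $\kappa_{\{f,-f\}}=1$.

A joint cumulant of $b$ variables bounded by $1$ has modulus at most $b^b$, and cumulants add over independent summands. The conditioning replaces two independent summands of $X(f)$ by a single one bounded by $2\epsilon$. So for $|\beta|=b$,
$$|\kappa_\beta|\le b^b\epsilon^{b-2},\qquad|\sigma_\beta|\le(3b)^b\epsilon^b .\tag{9}$$

With formal variables $z_f$ for $f\in T\cup(-T)$, put
$$G=\exp\sum_{|\beta|\ge3}\frac{\kappa_\beta z^\beta}{\beta!},\qquad G'=G\cdot\exp\sum_{|\beta|\ge2}\frac{\sigma_\beta z^\beta}{\beta!}.$$
These are the expectations of $\exp\big(\sum_fz_fX(f)-\sum_{f\in T}z_fz_{-f}\big)$ under $\mathbb E$ and $\mathbb E'$ respectively.

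Let $L_r(y)=\sum_i(-1)^ii!\binom ri^2y^{r-i}$ be the monic Laguerre polynomial, and let $L_\alpha=\prod_fL_{\alpha_f}(y_f)$. We use three facts:

- The $L_\alpha$ are orthogonal under $\mathbb E_0$, with $\mathbb E_0L_\alpha^2=\alpha!^2$.
- The coefficient of $(zz')^r$ in $\exp(zX+z'\bar X-zz')$ is $L_r(|X|^2)/r!^2$.
- $\|L_r\|_*\le(R+r)^r$.

Call a multiset of legs *balanced* if $f$ and $-f$ occur equally often for every $f$. Let $\mathcal L$ be the linear map that sends $\prod_{f\in T}(z_fz_{-f})^{\alpha_f}$ to $L_\alpha$ and sends unbalanced monomials to $0$. Put $p=\mathcal LG$ and $p'=\mathcal LG'$. For every polynomial $g$ in $y_T$,
$$\mathbb Eg=\mathbb E_0[gp],\qquad\mathbb E'g=\mathbb E_0[gp'].\tag{10}$$
The right sides are evaluated term by term, and only finitely many terms are nonzero. For $g=L_\alpha$, (10) follows from the first two facts. The general case follows by linearity.

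Now regard $\kappa_\beta$ ($|\beta|\ge3$) and $\sigma_\beta$ ($|\beta|\ge2$) as indeterminates. We call $\kappa_\beta$ an *ordinary block* of order $|\beta|-2$, and $\sigma_\beta$ a *source block* of order $|\beta|$. A monomial in these indeterminates is a *diagram*. Its order is the sum of the orders of its blocks, so a diagram of order $w$ has between $w$ and $3w$ legs.

Since $p$ has constant term $1$, the formal series $v=p'/p$ is well defined. Write $p_w,p'_w,v_w$ for the parts of order $w$. They have degree at most $3w/2$ in $y_T$. Moreover, $p_w$ and $p'_w$ involve only those $L_\alpha$ with $|\alpha|\ge w/2$.

We claim that, after substituting the actual cumulants,
$$\|p_w\|_*,\ \|p'_w\|_*\le(2A\epsilon)^w,\qquad\|v_w\|_*\le\eta^w\qquad(w\le4N).\tag{11}$$
In this range a diagram has at most $R$ legs, so $\mathcal L$ costs a factor of at most $2R$ per leg. There are at most $2(2D)^{3w}$ blocks of order $w$. By (9), their total weight, including this cost, is at most
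$$2(2D\cdot3R\cdot2R)^{3w}\epsilon^w\le(A\epsilon)^w .$$
The coefficient of $x^w$ in $\exp(x/(1-x))$ is at most $2^w$, which gives the bounds on $p_w$ and $p'_w$. The bound on $v_w$ follows by induction from $v_w=p'_w-\sum_{i=1}^wp_iv_{w-i}$.

**4) Constructing $V_T$.** Let $\tilde v_T=\sum_{w\le N}v_w$, and let $g\in\mathcal Q_T$. By (10) and orthogonality,
$$\mathbb E'g=\sum_{w\le N}\mathbb E_0[gp'_w],\qquad\mathbb E[\tilde v_Tg]=\sum_{i\le N}\sum_{w\le4N}\mathbb E_0[gv_ip_w].$$
Here we used $2\deg g\le N$ and $\deg(gv_i)\le2N$.

Since $vp=p'$, the terms with $i+w\le N$ add up to $\mathbb E'g$. The remaining terms have degree at most $8N\le R$. By (7), (11) and (8),
$$|\mathbb E'g-\mathbb E[\tilde v_Tg]|\le(N+1)\eta^N\|g\|_*\le\rho^N\|g\|_2 .$$
By the Riesz representation theorem, there is a function $\psi_T$ of the locations with $\|\psi_T\|_2\le\rho^N$ such that
$$V_T=\tilde v_T+\psi_T$$
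satisfies $\mathbb E[V_Tg]=\mathbb E'g$ exactly on $\mathcal Q_T$. We take $\psi_\emptyset=0$, so that $V_\emptyset=1$.

**5) Cancellations.** The *frequencies* of a block or diagram are the $f\in\mathcal F$ for which $f$ or $-f$ is a leg. Call two blocks adjacent if they share a frequency. Call a diagram *admissible* if its legs are balanced and each of its connected components contains a source block.

Only admissible diagrams occur in $v$. Every diagram in $p$ or $p'$ is balanced, so the same holds in $p'/p$. Now suppose a diagram has a component with no source block. Setting all indeterminates outside the diagram to zero does not change its coefficient. The map $\mathcal L$ is multiplicative across disjoint sets of frequencies, so that component now contributes the same factor to $p$ and to $p'$. The factor cancels in the ratio, and the coefficient of the diagram is zero.

The same specialization shows that the coefficient of a diagram does not depend on $T$, provided $T$ contains its frequencies. Therefore $\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\tilde v_{T'}$ contains only admissible diagrams whose set of frequencies is exactly $T$.

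For nonempty $T$, let $\omega(T)$ be the least order of an admissible diagram with frequency set $T$. It is even, because a balanced diagram has an even number of legs. Taking one source block $\{f,-f\}$ for each $f\in T$ shows that $\omega(T)\le2|T|\le N$. All orders below $\omega(T)$ cancel in the alternating sum, so (7) and (11) give
$$\|u_T\|_2\le2^{|T|}\big(2\eta^{\omega(T)}+\rho^N\big)\le3\cdot2^{|T|}\rho^{\omega(T)} .\tag{12}$$

**6) Counting sets of frequencies.** We claim that for $1\le i\le s$,
$$\#\{T:|T|=s,\ \omega(T)=2i\}\le(3s)^{8s}n^i .\tag{13}$$

Take an admissible diagram of order $2i$ with frequency set $T$. Suppose it has $2E$ legs and $\mu$ ordinary blocks, counted with multiplicity. Then $E-\mu=i$, $E\le3s$ and $\mu\le2s$.

Form a directed multigraph with one vertex for each ordinary block and a single root vertex holding all source blocks. For each $f\in T$, pair the legs $f$ with the legs $-f$. Each pair becomes an edge carrying the value $f$, directed from the vertex holding $f$ to the vertex holding $-f$. Every block sums to zero, so these values form a $\mathbb Z_n$-flow. No edge is a bridge, since a flow vanishes on a bridge and $f\ne0$.

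Choose the pairing with the fewest connected components, and suppose there is more than one. By admissibility, a chain of adjacent blocks leads from any ordinary block to the root. Hence two different components contain edges carrying the same value $f$. Exchange the heads of these two edges. Neither edge was a bridge, so the two components merge, which contradicts the choice of pairing.

The graph is therefore connected, with $\mu+1$ vertices and $E$ edges. A flow is determined by its values outside a spanning tree, so the graph has at most $n^{E-\mu}=n^i$ flows. The flow determines $T$. There are at most $(3s)^{8s}$ directed multigraphs with between $1$ and $3s$ vertices and between $1$ and $3s$ edges. This proves (13).

**7) Conclusion.** We have $n\rho^4\ge1$ and $q/(1-q)\le8m/n$. By (12) and (13),
$$\|U-1\|_2^2\le\sum_{s=1}^D9\Big(\frac{32m}n\Big)^s(3s)^{8s}\sum_{i=1}^s(n\rho^4)^i\le\sum_{s=1}^D9s\big(32(3D)^8m\rho^4\big)^s .$$
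Since $\rho\le D^{O(1)}\epsilon$, this is at most $\sum_{s\ge1}(\delta/2)^s\le\delta$ when $C$ is large enough. This proves (5), and hence (2).

For (3), sum (2) over ordered pairs, using $\mathbb P(t_j-t_l=d)=1/n$ and $\sum_{j\ne l}|c_jc_l|\le k$. This gives
$$|\operatorname{Cov}(F,a_d)|\le\frac kn\sqrt{\delta\operatorname{Var}(F)} .$$
Therefore
$$\mathbb E(F-a_d)^2\ge\operatorname{Var}(F-a_d)\ge\operatorname{Var}(a_d)-\delta k^2/n^2 .$$
Finally, $\sum_jc_j^4\le\epsilon^2$ and $1/n\le\epsilon^4$, so (1) gives $\operatorname{Var}(a_d)\ge1/(2n)$. This proves (3). ∎
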